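\documentclass[english]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\Op}{\operatorname{Op}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Range}{\operatorname{Range}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fh}{\mathfrak{h}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}

\title{On the control of waves in random media with rough control laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

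\begin{document}
\maketitle

\begin{abstract}
For a wave equation with smooth coefficients, a geodesic that stays away from the control region prevents exact controllability, even with control laws in $(H^N(0,T;U))^*$. We show that an arbitrarily small Gaussian potential, of any finite regularity $\alpha>0$, can remove this obstruction. We work on a closed manifold on which the geodesic loops at each point have measure zero, a generic property. In dimension two the equation is almost surely exactly controllable in finite time, from any nonempty open set, with control laws in $(H^{\alpha+3/2}(0,T;U))^*$. The same holds in higher dimension if every geodesic meets a geodesic arc with both ends in the control region. The order $\alpha+3/2$ is optimal as soon as some geodesic avoids the closure of this region. For control laws of this order and smooth control regions, we bound the control time from both sides by means of a marriage condition between trapped and returning geodesics. This time is at least the mean free path of the uncontrolled region, with equality for a class of domains of revolution.
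\end{abstract}

\section{Introduction}
The subject of this paper is the controlled wave equation
\begin{equation}\label{eq:wave}
\left\lbrace\begin{array}{rcll}
z_{tt}-\Delta z+V(x)z&=&\one_\omega u,& (t,x)\in(0,T)\times M,\\
(z,z_t)|_{t=0}&=&Z_0,
\end{array}\right.
\end{equation}
where the control $u$ acts on a nonempty open set $\omega\subset M$. It is a linear time invariant system with state space $X=H^1(M)\times L^2(M)$ and input space $U=L^2(\omega)$. The following hypotheses are in force throughout.
\begin{itemize}
\item $M$ is a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\geq2$.
\item For every $x\in M$, the directions at $x$ whose geodesic comes back to $x$ form a null subset of the unit sphere. This holds for generic metrics, for flat tori, and for analytic manifolds with infinite fundamental group, see \cite[Sections 5 and 6]{SZ}.
\item The potential is the Gaussian field
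\begin{equation}\label{eq:V}
V=V_0+\varepsilon\sum_j(1+\lambda_j^2)^{-s/2}\,\mathsf g_j\,e_j,\qquad s=\alpha+\frac d2.
\end{equation}
Here $V_0\in C^\infty(M;\mathbb R)$, $\varepsilon>0$ and $\alpha>0$ are arbitrary, $(e_j)$ is a real orthonormal basis with $-\Delta e_j=\lambda_j^2e_j$, and the $\mathsf g_j$ are independent standard real Gaussian variables.
\end{itemize}
Almost surely $V\in C^{\alpha'}(M)$ for all $\alpha'<\alpha$. The potential does not depend on time, and the control may depend on its realization.

Davron \cite{Davron} has shown that a linear time invariant system has a well-defined generalized final state for control laws in $(H^N(0,T;U))^*$, $N\in\mathbb N$. This covers $(H^r(0,T;U))^*$ for every real $r\geq0$.
\begin{Definition}
The system \eqref{eq:wave} is controllable with order $r$ at time $T$ if, for all $Z_0,Z_1\in X$, some $u\in(H^r(0,T;U))^*$ produces the generalized final state $Z_1$.
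\end{Definition}
Since the dynamics is a group, one may take $Z_1=0$. By \cite[Proposition 5.2]{Davron}, whose proof through the Douglas lemma is the same for real $r$, this property is equivalent to the inequality
\begin{equation}\label{eq:obs}
\|(\varphi(0),\varphi_t(0))\|_{L^2\times H^{-1}}\leq C\|\varphi\|_{H^r(0,T;U)}
\end{equation}
for the solutions of $\varphi_{tt}-\Delta\varphi+V\varphi=0$ that are finite sums of eigenmodes. The infimum of the admissible $r$ is the order of defect of the observability inequality.

The first motivation given in \cite{Davron} is that a larger class of control laws should make a system easier to control. The application treated there is negative, since the heat--wave model of \cite{ZZ} has an infinite order of defect. The classical theory of waves is no more encouraging. If every geodesic of length $T$ meets $\omega$, then \eqref{eq:obs} holds with $r=0$ \cite{RT,BLR}. If one of them avoids $\overline\omega$ and the coefficients are smooth, then Gaussian beams \cite{Ralston} contradict \eqref{eq:obs} for every $r$. Without geometric control one is left with estimates having exponential losses \cite{Lebeau,LL}, or with the control of a part of the state \cite{DEZ}. Nonsmooth coefficients have mostly been studied as a threat to observability \cite{CZ,FZ,BDL}. The closest positive results that we know are one-dimensional: on some networks of strings the defect is finite for almost all lengths \cite{DZ}.

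We show that for the potentials \eqref{eq:V} rough control laws do overcome trapping, and we compute the order that is needed. It is
\[
\nu:=\alpha+\frac32 .
\]
\begin{Theorem}\label{theo:any}
Let $\omega\subset M$ be open and nonempty. If $d\geq3$, assume in addition that every complete geodesic meets some geodesic arc whose two ends lie in $\omega$. Then there is $T<\infty$, depending only on $M$ and $\omega$, such that almost surely \eqref{eq:wave} is controllable with order $\nu$ at time $T$.
\end{Theorem}
Nothing is assumed about the stability of the trapped geodesics or the measure of the set they fill. The additional assumption holds for every $\omega$ on a flat torus.

The mechanism is as follows. A trapped wave of frequency $\lambda$ is scattered by $V$ in all directions, with amplitude $\lambda^{-\nu}$. A geodesic that leaves $\omega$ and later returns measures what was scattered into it in between. One needs enough such measurements to determine all the trapped waves, and this leads to a condition of the kind found in Hall's marriage theorem.

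Let $\Phi^t$ be the geodesic flow on $S^*M$, let $\mu=dx\,d\theta$ be the Liouville measure, and let $\gamma_\rho(t)$ be the base point of $\Phi^t(\rho)$. We call $\rho\in S^*M$ a ray. Assume that $\omega$ has smooth boundary, and fix $T>0$. The trapped rays form the compact set
\[
K=\{\rho\in S^*M:\ \gamma_\rho([0,T])\cap\omega=\emptyset\}.
\]
A \emph{chord} of $\rho$ is a connected component of $\{t\in[0,T]:\gamma_\rho(t)\notin\omega\}$ containing neither $0$ nor $T$. For a Borel set $\Omega\subset[0,T]\times M$, let $K(\Omega)$ be the set of $\rho\in K$ such that $(t,\gamma_\rho(t))\in\Omega$ for almost every $t$. A chord \emph{visits} $\Omega$ if $(t,\gamma_\rho(t))\in\Omega$ on a subset of this chord of positive measure. Let $n_\Omega(\rho)$ be the number of chords of $\rho$ that visit $\Omega$. We set
\[
\fh(T)=\inf\left\{\frac{1}{\mu(K(\Omega))}\int_{S^*M}n_\Omega\,d\mu\ :\ \mu(K(\Omega))>0\right\}\in[0,+\infty].
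\]
\begin{Definition}\label{def:SCC}
The pair $(\omega,T)$ satisfies the scattering control condition if
\begin{enumerate}
\item[(i)] for every $\rho\in K$ there are a ray $\rho'$ and a time $t$ in a chord of $\rho'$ such that $\gamma_\rho(t)=\gamma_{\rho'}(t)$;
\item[(ii)] $\fh(T)>1$.
\end{enumerate}
\end{Definition}
Theorem \ref{theo:any} is a consequence of the next result.
\begin{Theorem}\label{theo:main}
If $\omega$ has smooth boundary and $(\omega,T)$ satisfies the scattering control condition, then almost surely \eqref{eq:wave} is controllable with order $\nu$ at time $T$.
\end{Theorem}
Both the order $\nu$ and the threshold $1$ are sharp.
\begin{Theorem}\label{theo:sharp}
\begin{enumerate}
\item If some geodesic of length $T$ avoids $\overline\omega$, then almost surely \eqref{eq:wave} is not controllable at time $T$ with any order $r<\nu$.
\item If $\omega$ has smooth boundary and $\fh(T)<1$, then almost surely \eqref{eq:wave} is not controllable with order $\nu$ at any time $T'<T$.
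\end{enumerate}
\end{Theorem}
As an application we relate the control time to the mean free path of the uncontrolled region, a quantity familiar from Sabine's theory of room acoustics:
\[
T_\omega:=\frac{|\mathbb S^{d-1}|}{|\mathbb B^{d-1}|}\,\frac{|M\setminus\omega|}{|\partial\omega|}.
\]
\begin{Theorem}\label{theo:time}
Assume that $\partial\omega$ is smooth and nonempty.
\begin{enumerate}
\item Almost surely, \eqref{eq:wave} is not controllable with order $\nu$ at any time $T<T_\omega$.
\item Suppose that $M\setminus\omega$ is isometric to $[0,\ell]\times\mathbb T^{d-1}$ with a metric $dy^2+R(y)^2|dx'|^2$, where $R\geq R(0)=R(\ell)$. Then almost surely \eqref{eq:wave} is controllable with order $\nu$ at every time $T>T_\omega$.
\end{enumerate}
\end{Theorem}
\begin{Example}
Let $\omega$ be the complement of a closed strip of width $\ell$ in a flat two-dimensional torus. The minimal time for control laws of order $\nu$ is $\pi\ell/2$, although a wave can cross the strip in time $\ell$. Next, let $M=(\mathbb R/2\pi\mathbb Z)^2$ carry the metric $dy^2+(2+\cos y)^2dx^2$, and let $M\setminus\omega=\{|y|\leq y_0\}$ with $0<y_0<\pi$. An open set of rays near the equator never meets $\overline\omega$. The order of defect is infinite for $\varepsilon=0$. For every $\varepsilon>0$ it is almost surely equal to $\nu$ as soon as
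\[
T>\pi\,\frac{2y_0+\sin y_0}{2+\cos y_0}.
\]
\end{Example}
We do not treat manifolds with boundary, the round sphere, or the case $\fh(T)=1$. We do not prove that condition (i) is necessary, and we make no claim about orders $r>\nu$ when the scattering control condition fails.

Several ideas come from elsewhere. That disorder improves the focusing of waves is well known in time reversal \cite{BPZ}. Reflections of polynomial size by nonsmooth potentials are studied in \cite{GW}. The collision operator of Section \ref{sec:scatt} is that of radiative transfer \cite{RPK}. The iteration of Section \ref{sec:weights} is of the type introduced by Fortet and Sinkhorn \cite{Fortet,Sinkhorn}. Our main probabilistic tool is the theorem of Bandeira, Boedihardjo and van Handel \cite{BBvH} on the spectrum of Gaussian matrices.

The paper is organized as follows. Section \ref{sec:freq} splits the potential according to the frequency of the wave. Section \ref{sec:scatt} studies the scattering operator as a random matrix. Section \ref{sec:weights} turns the scattering control condition into weights for this matrix. Theorem \ref{theo:main} is proved in Section \ref{sec:obs}, Theorem \ref{theo:sharp} in Section \ref{sec:sharp}, and Theorems \ref{theo:any} and \ref{theo:time} in Section \ref{sec:appl}.

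\section*{Notations}
\begin{tabular}{ll}
$\|\cdot\|$, $(\cdot,\cdot)$ & The norm and scalar product of $L^2(M)$; also the operator norm\\
$\|\cdot\|_{\HS}$ & The Hilbert--Schmidt norm\\
$D$, $P_q$, $P$ & The operators $\sqrt{-\Delta}$, $-\Delta+q$ and $-\Delta+V$\\
$\lambda$, $h$ & An integer tending to $+\infty$, and $h=1/\lambda$\\
$\sigma$ & The number $\varepsilon(2\pi)^{(1-d)/2}h^{\alpha+1/2}$, so that $h\sigma$ is a multiple of $h^\nu$\\
$f\lesssim g$ & $f\leq Cg$ with $C$ independent of $\lambda$ and of the functions estimated
\end{tabular}

\medskip\noindent
In almost sure statements the constants may depend on the realization of $V$. Vectors and covectors are identified by the metric.

\section{Frequency localization}\label{sec:freq}
\subsection{Spectral windows}
We use the semiclassical calculus, Egorov's theorem and G\aa rding's inequality as in \cite{Zworski}, and the short-time parametrix of $e^{-itD}$ and the local Weyl laws as in \cite{Sogge}. In particular,
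\begin{equation}\label{eq:weyl}
\sum_{m\leq\lambda_j\leq m+1}e_j(x)^2\lesssim(1+m)^{d-1}.
\end{equation}
Let $\Psi$ be the class of semiclassical pseudodifferential operators with compact microsupport in $T^*M\setminus0$ and with principal symbol independent of $h$. By the \emph{symbol} of $Q\in\Psi$ we mean the restriction of its principal symbol to $S^*M$. Fix $\psi_0\in C_c^\infty((1/2,2))$ equal to $1$ near $1$. For real $a\in C^\infty(S^*M)$, let $\Op(a)\in\Psi$ be a self-adjoint quantization of $\psi_0(|\xi|)a(x,\xi/|\xi|)$, and extend $\Op$ linearly to complex $a$.

For $c>0$, let $\Pi_c$ be the spectral projector of $D$ onto $[\lambda-c\lambda^{1/10},\lambda+c\lambda^{1/10}]$. For $Q\in\Psi$, the symbol determines $Q\Pi_c$ up to $o(1)$. All the iterated commutators of $Q$ with $D$ are bounded uniformly in $h$. The blocks of $Q$ between unit spectral intervals therefore decay rapidly with their distance, and
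\begin{equation}\label{eq:window}
(1-\Pi_{c'})Q\Pi_c=O(h^\infty),\qquad c<c'.
\end{equation}
We also need the Szeg\H o formula. For $a$ real and $F$ continuous, with the trace taken on $\Range\Pi_c$,
\begin{equation}\label{eq:szego}
\tr F(\Pi_c\Op(a)\Pi_c)=cN_\lambda\left(\int F(a)\,d\mu+o(1)\right),\qquad N_\lambda:=2(2\pi)^{-d}\lambda^{d-1+1/10}.
\end{equation}
For polynomials $F$ this follows from \eqref{eq:window} and the local Weyl law with remainder $O(\lambda^{d-1})$. The general case follows by uniform approximation.

\subsection{Splitting of the potential}
Let $\chi_0:[0,\infty)\to[0,1]$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For a small $\kappa>0$ independent of $\lambda$, we write
\[
V=V^\flat+V^\sharp,\qquad V^\sharp=\chi_0(hD/\kappa)(V-V_0).
\]
The part of $V^\sharp$ with frequencies in $[\Lambda,2\Lambda)$ has pointwise variance $O(\Lambda^{-2\alpha})$ by \eqref{eq:weyl}. By Bernstein's inequality, its supremum is at most $C\Lambda^{d/p}$ times its $L^p$ norm. Summing over dyadic $\Lambda$, we get $\E\|V^\sharp\|_\infty^p\lesssim h^{\alpha p-d}$ for all large $p$. By the Borel--Cantelli lemma, almost surely $\|V^\sharp\|_\infty=O(h^{\alpha'})$ for all $\alpha'<\alpha$. Hence, almost surely,
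\begin{equation}\label{eq:sup}
\|V^\flat\|_\infty=O(1),\qquad h\|V^\sharp\|_\infty=o(\sigma).
\end{equation}
For real $\beta\in L^2(0,T)$ we define the self-adjoint \emph{scattering operator}
\[
\cV_\beta=\int_0^T\beta(t)\,e^{itD}V^\sharp e^{-itD}\,dt.
\]
If $\beta\in C_c^\infty(0,T)$, then $[D,\cV_\beta]=i\cV_{\beta'}$. In that case \eqref{eq:window} also holds for $Q=\cV_\beta$, almost surely and in mean square.

For $\psi\in C_c^\infty((1/8,8))$ and real bounded $q$, set $\cW_q^\psi(t)=e^{-it\sqrt{P_q}}\psi(h\sqrt{P_q})$, understood to vanish on the nonpositive spectrum of $P_q$. Fix such a function $\psi_1$, equal to $1$ on $[1/4,4]$, and write $\cW_q=\cW_q^{\psi_1}$.

\begin{Lemma}\label{lem:prop}
The following holds almost surely, uniformly for $t\in[0,T]$.
\begin{enumerate}
\item For real bounded $q$ and $q'$,
\[
\|\psi(h\sqrt{P_q})-\psi(h\sqrt{P_{q'}})\|\lesssim h^2\|q-q'\|_\infty,\qquad\|\cW^\psi_q(\pm t)-\cW^\psi_{q'}(\pm t)\|\lesssim h\|q-q'\|_\infty.
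\]
\item Let $J\subset[0,T]$ and $F\subset S^*M$ be compact, and let $O\subset M$ be an open set containing $\gamma_\rho(t)$ for all $(t,\rho)\in J\times F$. Let $n\in\mathbb N$. If $\kappa$ is small enough, depending only on $T,J,F,O,n$, then for $\supp b\subset F$,
\[
\|\one_{M\setminus O}\,\cW^\psi_{V^\flat}(t)\Op(b)\|=O(h^n),\qquad t\in J.
\]
\item There is $\psi_3\in C_c^\infty((1/8,8))$ with $\psi_3(1)=1$ such that, in operator norm,
\[
\cW_V(t)=\cW_{V^\flat}(t)-\frac{ih}2\,e^{-itD}\psi_3(hD)\,\cV_{\one_{[0,t]}}\,\psi_1(hD)+o(h^\nu).
\]
\end{enumerate}
\end{Lemma}
\begin{proof}
\underline{Step 1:} For $f\in C_c^\infty(\mathbb R)$ we have
\begin{equation}\label{eq:fc}
f(h^2P_q)=\frac1{2\pi}\int\hat f(r)\,e^{irh^2P_q}\,dr,
\end{equation}
so Duhamel's formula gives the first estimate. Take a real $f_0\in C_c^\infty(0,\infty)$ equal to the square root on $[1/100,100]$, and put $H_q=h^{-1}f_0(h^2P_q)$. Then $\|H_q-H_{q'}\|\lesssim h\|q-q'\|_\infty$ and $\cW_q^\psi(t)=e^{-itH_q}\psi(h\sqrt{P_q})$. The second estimate follows.

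\underline{Step 2:} Let $q=V^\flat$. In \eqref{eq:fc} we may restrict to $|r|\leq h^{-1/2}$ and expand in a Dyson series. This gives
\[
f(h^2P_{V^\flat})=f(h^2D^2)+h^2R_f+O(h^{n+1}).
\]
Here $R_f$ is bounded, and is a finite sum of integrals of products of at most $n$ factors $V^\flat$ and of propagators $e^{irh^2D^2}$ with $|r|\leq h^{-1/2}$. These propagators do not move semiclassical wave front sets, since the semiclassical time $rh$ tends to $0$.

The function $V^\flat-V_0$ has frequencies at most $2\kappa/h$, so the wave front set of $V^\flat$ lies in $\{|\xi|\leq2\kappa\}$. By the product rule, multiplication by $V^\flat$ moves a compact wave front set by at most $2\kappa$ in the fibers.

Now $H_{V^\flat}=H_0+hR_{f_0}+O(h^n)$, and $e^{-itH_0}$ transports wave front sets in $\{1/4\leq|\xi|\leq4\}$ along geodesics at unit speed. We expand $e^{-itH_{V^\flat}}$ in a Dyson series with $n$ terms. Up to $O(h^n)$, the operator $\cW^\psi_{V^\flat}(t)\Op(b)$ then maps bounded families to families microlocalized within distance $C_{n,T}\kappa$ of the cone over $\Phi^t(F)$, uniformly in $t$. For small $\kappa$ and $t\in J$, this set lies over a compact subset of $O$.

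\underline{Step 3:} Let $R=\cW_V-\cW_{V^\flat}$, and let $\psi_2\in C_c^\infty((1/8,8))$ equal $1$ on $\supp\psi_1$. We compute modulo $O(h^2\|V^\sharp\|_\infty)$, which is $o(h^\nu)$ by \eqref{eq:sup}. By Step 1, the operators $R(0)$, $hR'(0)$ and $(1-\psi_2(h\sqrt P))R(t)$ are of this size. Since $(\partial_t^2+P)R=-V^\sharp\cW_{V^\flat}$, Duhamel's formula and Step 1 give
\[
R(t)\equiv-\int_0^t\frac{\sin((t-t')D)}{D}\,\psi_2(hD)V^\sharp e^{-it'D}\psi_1(hD)\,dt'.
\]
The term $e^{-i(t-t')D}$ of the sine gives the announced expression, with $\psi_3(r)=\psi_2(r)/r$. The other term has norm at most $Ch\|Z\|$, where
\[
Z=\int_0^t\psi_2(hD)e^{-it'D}V^\sharp e^{-it'D}\psi_1(hD)\,dt'.
\]
We have $\|DZ+ZD\|\lesssim\|V^\sharp\|_\infty$ and $Z=\int_0^\infty e^{-rD}(DZ+ZD)e^{-rD}dr$. As $D\geq1/(8h)$ on the range of $\psi_2(hD)$, we get $\|Z\|\lesssim h\|V^\sharp\|_\infty$.
\end{proof}

\section{The scattering operator as a random matrix}\label{sec:scatt}
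\subsection{The covariance}
Put $k(\xi)=|\xi|^{-2s}\chi_0(|\xi|/\kappa)^2$. The collision operator at time $t$ is
\[
(L_tq)(\rho)=\int_{S_x^*M}k(\xi-\theta)\,q(\Phi^{-t}(x,\theta))\,d\theta,\qquad (x,\xi)=\Phi^t(\rho).
\]
It is symmetric on $L^2(\mu)$, and it preserves positivity, continuity and smoothness.

\begin{Proposition}\label{prop:cov}
Let $\beta,\tilde\beta\in L^2(0,T)$ be real. For $\psi\in C_c^\infty(0,\infty)$ and deterministic $v$,
\begin{equation}\label{eq:apriori}
\E\|\psi(hD)\cV_\beta v\|^2\lesssim\sigma^2\|\beta\|_{L^2}^2\|v\|^2.
\end{equation}
If $Q\in\Psi$ has symbol $q$ and $c>0$, then in operator norm
\begin{equation}\label{eq:cov}
\sigma^{-2}\,\Pi_c\,\E[\cV_\beta Q\cV_{\tilde\beta}]\,\Pi_c=\Pi_c\Op\left(\int_0^T\beta\tilde\beta\,L_tq\,dt\right)\Pi_c+o(1).
\end{equation}
\end{Proposition}
\begin{proof}
\underline{Step 1:} We have $(\cV_\beta v,e_j)=\int_M V^\sharp e_jF(\lambda_j,\cdot)\,dx$, where $F(\tau,\cdot)=\int\beta(t)e^{it(\tau-D)}v\,dt$. The variance of this quantity is at most $Ch^{2s}\int e_j^2|F(\lambda_j,x)|^2dx$. Moreover,
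\[
\sum_m\sup_{m\leq\tau\leq m+1}|F(\tau,x)|^2\lesssim\|F(\cdot,x)\|_{H^1(\mathbb R)}^2.
\]
Summing over $\lambda_j\lesssim\lambda$ with \eqref{eq:weyl} and Plancherel's formula gives \eqref{eq:apriori}. By \eqref{eq:apriori} and density, it suffices to prove \eqref{eq:cov} for $\beta,\tilde\beta\in C_c^\infty(0,T)$.

\underline{Step 2:} Fix $\zeta\in C_c^\infty(\mathbb R)$ equal to $1$ on $[-T,T]$. For $|\tau-\lambda|\leq\lambda^{1/2}$, the kernel of $Q\hat\zeta(D-\tau)$ is $O(\lambda^{d-1})$ by \eqref{eq:weyl}. We claim that, uniformly in such $\tau$, in $x\in M$ and in bounded $w\in T_xM$,
\begin{equation}\label{eq:scaling}
\lambda^{1-d}\big(Q\hat\zeta(D-\tau)\big)(x,\exp_x(hw))\longrightarrow(2\pi)^{1-d}\int_{S_x^*M}q(x,\theta)e^{-i\theta\cdot w}\,d\theta .
\end{equation}
The argument is that of \cite{SZ,CH}. Write $\zeta=\zeta_0+\zeta_1$, where $\zeta_0$ is supported close to $0$ and $\zeta_1$ vanishes near $0$. For $\zeta_0$, the limit is the leading term of the short-time parametrix. It remains to see that $\zeta_1$ contributes $o(1)$.

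Fix $x_0\in M$ and $\eta>0$. The directions at $x_0$ that return to $x_0$ at a time in $-\supp\zeta_1$ form a compact null set. We can therefore write $Q=Q'+Q''$, where the microsupport of $Q''$ avoids these directions and the symbol $q'$ of $Q'$ satisfies $\int_{S_x^*M}|q'|^2d\theta\leq\eta^2$ for $x$ near $x_0$. The kernel of $Q''\hat\zeta_1(D-\tau)$ is $O(h^\infty)$ near $(x_0,x_0)$, by propagation of singularities.

Choose $\zeta_2\in C_c^\infty$, supported close to $0$, with $\hat\zeta_2\geq|\hat\zeta_1|$. One obtains $\hat\zeta_2$ as a rapidly convergent sum of translates of one nonnegative band-limited function. By the Cauchy--Schwarz inequality and the short-time parametrix, for $x$ near $x_0$,
\[
|(Q'\hat\zeta_1(D-\tau))(x,y)|^2\leq(Q'\hat\zeta_2(D-\tau)Q'^*)(x,x)\,\hat\zeta_2(D-\tau)(y,y)\leq(C\eta^2+o(1))\lambda^{2d-2}.
\]
Since $M$ is compact and $\eta$ is arbitrary, \eqref{eq:scaling} follows.

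\underline{Step 3:} The covariance $\Gamma(x,y)=\E[V^\sharp(x)V^\sharp(y)]$ is the kernel of $\varepsilon^2(1+D^2)^{-s}\chi_0(hD/\kappa)^2$. Since $2s>d$, the functional calculus gives
\[
|\Gamma(x,y)|\lesssim h^{2s-d}\big(1+\operatorname{dist}(x,y)/h\big)^{-d-1},\qquad h^{d-2s}\,\Gamma(x,\exp_x(hw))\to\frac{\varepsilon^2}{(2\pi)^d}\int k(\xi)e^{-i\xi\cdot w}d\xi.
\]
The kernel of $\mathcal N(Q,\tau):=\E[V^\sharp Q\hat\zeta(D-\tau)V^\sharp]$ is the product of $\Gamma$ and the kernel of Step 2. The product of the two limits is the Fourier transform of a convolution. Schur's test thus gives, uniformly for $|\tau-\lambda|\leq\lambda^{1/2}$,
\begin{equation}\label{eq:N}
\mathcal N(Q,\tau)=\sigma^2\mathcal N_0(q)+o(\sigma^2),
\end{equation}
where $\mathcal N_0(q)$ is the semiclassical quantization of $(x,\xi)\mapsto\int_{S_x^*M}k(\xi-\theta)q(x,\theta)d\theta$.

\underline{Step 4:} Let $v,v'\in\Range\Pi_c$ be unit vectors. The operator $Q_t=e^{-itD}Qe^{itD}$ has symbol $q\circ\Phi^{-t}$. Write $\tilde\beta(t)e^{-itD}v=\int e^{-i\tau t}F(\tau)d\tau$; the part $|\tau-\lambda|>\lambda^{1/2}$ contributes $O(h^\infty)$. Inserting the factor $\zeta(t-t')=1$ in the double time integral, we find
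\[
\big(\E[\cV_\beta Q\cV_{\tilde\beta}]v,v'\big)=\int_0^T\left(\int e^{-i\tau t}\mathcal N(Q_t,\tau)F(\tau)\,d\tau,\ \beta(t)e^{-itD}v'\right)dt.
\]
Let $\mathcal E_t(\tau)=\mathcal N(Q_t,\tau)-\sigma^2\mathcal N_0(q\circ\Phi^{-t})$, and write $\mathcal E_t=\mathcal E_0+\int_0^t\partial_r\mathcal E_r\,dr$. Since $\partial_rQ_r\in\Psi$, \eqref{eq:N} shows that $\mathcal E_0$ and each $\partial_r\mathcal E_r$ are $o(\sigma^2)$ uniformly in $\tau$. They are also $O(\sigma^2)$ uniformly in $r$. By Plancherel's formula and dominated convergence, $\mathcal E_t$ contributes $o(\sigma^2)$. What remains is
\[
\sigma^2\int_0^T\beta\tilde\beta\,\big(e^{itD}\mathcal N_0(q\circ\Phi^{-t})e^{-itD}v,v'\big)\,dt,
\]
and Egorov's theorem gives \eqref{eq:cov}.
\end{proof}

\subsection{The smallest singular value}
The next estimate says that no single direction in the space of potentials has a large influence.
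\begin{Lemma}\label{lem:HS}
If $q\in L^2(M;\mathbb C)$ has frequencies at least $\kappa\lambda$, then $\|\Pi_cq\Pi_c\|_{\HS}^2\lesssim\lambda^{d-1-3/10}\|q\|^2$.
\end{Lemma}
\begin{proof}
Let $\varrho\geq\one_{[-1,1]}$ be a Schwartz function whose Fourier transform is supported close to $0$. Let $\varrho_m(x,y)$ be the real symmetric kernel of $\varrho(D-m)$. The projector $\Pi_c$ is bounded above by a sum of $O(\lambda^{1/10})$ operators $\varrho(D-m)$ with $m-\lambda=O(\lambda^{1/10})$. It thus suffices to prove, for two such integers $m,m'$, that
\begin{equation}\label{eq:HS}
\iint\varrho_m(x,y)\varrho_{m'}(x,y)\,q(y)\overline{q(x)}\,dx\,dy\lesssim\lambda^{d-3/2}\|q\|^2.
\end{equation}
Put $r=\operatorname{dist}(x,y)$. We have $\varrho_m=O(\lambda^{d-1})$, so the region $r\leq2h$ contributes $O(\lambda^{d-2})$; we remove it by a smooth cutoff. For $r\geq h$, the parametrix and stationary phase give (see \cite[Section 5.1]{Sogge})
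\[
\varrho_m=\sum_\pm e^{\pm imr}a_m^\pm(x,y)+O(1),\qquad|\nabla^ja_m^\pm|\lesssim(\lambda/r)^{(d-1)/2}r^{-j},
\]
with amplitudes supported below the injectivity radius. By Schur's test, the $O(1)$ terms contribute $O(\lambda^{(d-1)/2})$, which is acceptable as $d\geq2$.

Consider the terms with phase $\pm(m+m')r$. We localize them to $r\approx\delta$, with $\delta$ dyadic, and rescale balls of radius $\delta$ to unit size. The mixed Hessian of the distance has rank $d-1\geq1$. H\"ormander's estimate for oscillatory integral operators \cite[Section 2.1]{Sogge}, applied in one pair of variables, bounds the norm of each piece by $C(\lambda/\delta)^{d-1}\delta^d(\lambda\delta)^{-1/2}$. The sum over $\delta$ is $O(\lambda^{d-3/2})$.

The terms with phase $\pm(m-m')r$ have gradient $O(\lambda^{d-1}r^{1-d}(r^{-1}+\lambda^{1/10}))$. By Schur's test they map $L^2$ to $H^1$ with norm $O(\lambda^{d-1+1/10})$. Since $\|q\|_{H^{-1}}\lesssim h\|q\|$, this proves \eqref{eq:HS}.
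\end{proof}

A centered Gaussian matrix can be written as a finite sum $G=\sum\mathsf g_jG_j$. Put
\[
\mathsf v(G)=\sup\Big\{\big\|\textstyle\sum z_jG_j\big\|_{\HS}:\ \sum|z_j|^2\leq1\Big\},\qquad\mathsf s(G)^2=\max(\|\E G^*G\|,\|\E GG^*\|).
\]
These depend only on the law of $G$. We use the following result \cite[Section 2.1]{BBvH}. Let $H=H_0+\sum\mathsf g_jH_j$, with self-adjoint $n\times n$ coefficients, and let $H_{\rm free}=H_0\otimes1+\sum H_j\otimes s_j$, where $(s_j)$ is a free semicircular family. With probability at least $1-e^{-t^2}$, every eigenvalue of $H$ lies within
\begin{equation}\label{eq:BBvH}
C\big((\mathsf v\,\mathsf s)^{1/2}(\log n)^{3/4}+\mathsf v\,t\big)
\end{equation}
of the spectrum of $H_{\rm free}$. Here $C$ is universal, and $\mathsf v,\mathsf s$ refer to $H-H_0$.

\begin{Lemma}\label{lem:RMT}
For each $\lambda$, let $G$ be a centered Gaussian matrix and $Y$ a deterministic matrix with the same domain, all dimensions being at most polynomial in $\lambda$. Assume that $\mathsf s(G)\lesssim1$, that $\mathsf v(G)\lesssim h^{c}$ for some $c>0$, and that for constants $\tau_1>\tau_2>0$ and large $\lambda$,
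\[
\E G^*G+Y^*Y\geq\tau_1,\qquad\E GG^*\leq\tau_2.
\]
Then almost surely, for all large $\lambda$ and all $v$, we have $\|v\|\lesssim\|Gv\|+\|Yv\|$.
\end{Lemma}
\begin{proof}
On the full Fock space, $s_j=\ell_j+\ell_j^*$ with $\ell_i^*\ell_j=\delta_{ij}$. Hence $G_{\rm free}=G_++G_-$, where $G_+=\sum G_j\otimes\ell_j$ and $G_-=\sum G_j\otimes\ell_j^*$ satisfy
\[
G_+^*G_+=\E G^*G\otimes1,\qquad G_-G_-^*=\E GG^*\otimes1.
\]
For a unit vector $w$, it follows that $\|G_{\rm free}w\|+\|(Y\otimes1)w\|\geq\sqrt{\tau_1}-\sqrt{\tau_2}$. Let
\[
Z=\begin{pmatrix}G\\Y\end{pmatrix},\qquad H=\begin{pmatrix}1&Z^*\\Z&0\end{pmatrix}.
\]
By the Schur complement formula, $x\neq0$ is in the spectrum of $H$ if and only if $x(x-1)$ is in that of $Z^*Z$. The same is true in the free model. So the spectrum of $H_{\rm free}$ avoids $(0,1+2c_1)$, for a fixed $c_1\in(0,1)$.

Take $t=\log\lambda$ in \eqref{eq:BBvH} and apply the Borel--Cantelli lemma. Almost surely, for large $\lambda$, the matrix $H$ has no eigenvalue in $[1,1+c_1]$. This gives $Z^*Z\geq c_1$.
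\end{proof}

\section{Construction of the weights}\label{sec:weights}
In this section $\partial\omega$ is smooth and $K\neq\emptyset$. A \emph{tube} is a pair $(\beta,q)$ of nonzero nonnegative functions, $\beta\in C_c^\infty(0,T)$ and $q\in C^\infty(S^*M)$, such that
\[
\gamma_\rho(t)\in\omega\quad\text{for all }(t,\rho)\in\supp\beta'\times\supp q.
\]
In particular $\supp q$ is disjoint from $K$. Our goal is the following result.
\begin{Proposition}\label{prop:weights}
Under the scattering control condition, there are finitely many tubes $(\beta_i,b_i)$ and numbers $\tau_1>\tau_2>0$ with the following property. For every small $\kappa$ there is a positive $a\in C^\infty(S^*M)$ such that
\begin{align}
a^2\sum_i\int_0^T\beta_i^2\,L_t(b_i^2)\,dt&>\tau_1\quad\text{on }K,\label{eq:W1}\\
\left\|\left(b_ib_j\int_0^T\beta_i\beta_j\,L_t(a^2)\,dt\right)_{i,j}\right\|&<\tau_2\quad\text{on }S^*M.\label{eq:W2}
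\end{align}
\end{Proposition}

\subsection{Chords and tubes}\label{sec:tubes}
Call $\rho$ \emph{regular} if $\gamma_\rho$ is transverse to $\partial\omega$ on $[0,T]$ and $\gamma_\rho(0),\gamma_\rho(T)\notin\partial\omega$. Regular rays form an open set of full measure.

Let $n(\rho)$ be the number of chords of $\rho$. A regular ray makes $n(\rho)+1-\one_K(\rho)$ passages in $\omega$. Each passage starts at time $0$ or at an entrance through $\partial\omega$, and the entering flux of $\mu$ per unit time is $|\mathbb B^{d-1}||\partial\omega|$. Integrating, we obtain
\begin{equation}\label{eq:santalo}
\int n\,d\mu-\mu(K)=T\,|\mathbb B^{d-1}||\partial\omega|-|\mathbb S^{d-1}||M\setminus\omega|.
\end{equation}

Near a regular ray, the number of chords is constant and their ends vary continuously. On a small ball around such a ray, we can thus attach to each chord a function $\beta_i\in C_c^\infty((0,T);[0,1])$ equal to $1$ near this chord. We can arrange that these functions have disjoint supports, and that $\gamma_\rho(t)\in\omega$ on the rest of $\supp\beta_i$.

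By Vitali's covering theorem, for every $\eta>0$ we obtain finitely many disjoint balls of this kind and tubes $(\beta_i,q_i)$ supported in them, with $0\leq q_i\leq1$ and
\begin{equation}\label{eq:maintubes}
\sum_i\int q_i\,d\mu\geq\int n\,d\mu-\eta.
\end{equation}
We call them \emph{main tubes}. The sets $\supp\beta_i\times\supp q_i$ are pairwise disjoint, and the pairs $(i,\rho)$ with $\rho\in\supp q_i$ label distinct chords.

For a Borel set $E\subset K$, define its shadow
\[
\Omega_E=\{(t,x)\in[0,T]\times M:\ \Phi^t(E)\cap S_x^*M\text{ has positive measure}\}.
\]
It does not meet $[0,T]\times\omega$. Fubini's theorem and the invariance of $\mu$ give three facts:
\begin{itemize}
\item almost every ray of $E$ lies in $K(\Omega_E)$;
\item if $E\subset K(\Omega)$, then $\Omega_E\setminus\Omega$ is null;
\item changing $\Omega$ on a null set changes $n_\Omega$ only on a null set.
\end{itemize}

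\subsection{Two successive collisions}
Consider any finite family of tubes $(\beta_i,q_i)$. Let $K'$ be a compact neighborhood of $K$ that is disjoint from all the $\supp q_i$. When a ray of $K'$ and a ray of a tube are at the same point at the same time, their angle is bounded below. For small $\kappa$, the kernel between such rays is therefore $|\xi-\theta|^{-2s}$. It is bounded above and below and does not depend on $\kappa$.

Equip the disjoint union of the sets $\supp q_i$ with the measure $\fm$ equal to $q_i\mu$ on the $i$-th set. For $g=(g_i)$ on this union and $f$ on $K'$, extended by zero, define
\[
\cL g=\sum_i\int_0^T\beta_i^2L_t(q_ig_i)\,dt\quad\text{on }K',\qquad(\cL^*f)_i=\int_0^T\beta_i^2L_tf\,dt\quad\text{on }\supp q_i.
\]
Then $\int f\,\cL g\,d\mu=\int g\,\cL^*f\,d\fm$. For nonnegative Borel functions, these expressions are defined at every point.

\begin{Lemma}\label{lem:double}
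There is $p\in(1,\infty)$, depending only on $d$, such that $\sup_K\cL\cL^*f\lesssim\|f\|_{L^p(\mu)}$ for all Borel $f\geq0$ on $K'$. Consequently, for all Borel sets $E\subset K$ and $Z$,
\begin{equation}\label{eq:expansion}
\int_Z\cL^*\one_E\,d\fm\lesssim\fm(Z)^{\frac12}\,\mu(E)^{\frac12+\frac1{2p}}.
\end{equation}
\end{Lemma}
\begin{proof}
Let $F(t,x)=\int_{S_x^*M}f(\Phi^{-t}(x,\theta))d\theta$, so that $\|F\|_{L^p}\lesssim\|f\|_{L^p}$. For $\rho\in K$,
\[
\cL\cL^*f(\rho)\lesssim\iiint F\circ\Theta\ d\theta\,dt\,dt',\qquad\Theta(t,\theta,t')=\big(t',\exp_{\gamma_\rho(t)}((t'-t)\theta)\big).
\]
Here $t,t'\in[0,T]$, and $\theta$ ranges over unit vectors at $\gamma_\rho(t)$ whose angle with $\dot\gamma_\rho(t)$ is bounded below.

We compute the Jacobian of $\Theta$. Variations of $\theta$ give the normal Jacobi fields vanishing at $t'=t$; let $\mathcal A(t'-t)$ be their $(d-1)\times(d-1)$ matrix. The variation of $t$ gives a Jacobi field with constant tangential component $\theta\cdot\dot\gamma_\rho(t)-1$. So the Jacobian is comparable to $|\det\mathcal A(t'-t)|$.

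By the Wronskian identity, $\mathcal A'$ maps $\ker\mathcal A$ isomorphically onto $(\Range\mathcal A)^\perp$. Hence every zero of $\det\mathcal A$ has order at most $d-1$. By compactness, the set where the Jacobian is smaller than $\delta$ has measure $O(\delta^{1/(d-1)})$, uniformly in $\rho$. Its complement is covered by $O(\delta^{-d-1})$ balls of radius $c\delta$, on each of which $\Theta$ is injective with Jacobian at least $\delta/2$. Therefore, for a Borel set $S\subset[0,T]\times M$ and $0<\delta<1$,
\[
|\Theta^{-1}(S)|\lesssim\delta^{1/(d-1)}+\delta^{-d-2}|S|.
\]
Optimizing in $\delta$ gives $|\Theta^{-1}(S)|\lesssim|S|^{c_d}$ for some $c_d\in(0,1)$. We apply this to the level sets of $F$ and obtain the first claim for $p>1/c_d$.

Finally $\|\cL^*\one_E\|_{L^2(\fm)}^2=\int_E\cL\cL^*\one_E\,d\mu\lesssim\mu(E)^{1+1/p}$, which gives \eqref{eq:expansion}.
\end{proof}

Suppose that condition (i) of Definition \ref{def:SCC} holds. For $\rho\in K$, take $\rho'$ and $t$ as in (i), and a tube with $\beta(t)>0$ and $q(\rho')>0$. For this tube $\cL1>0$ near $\rho$. By compactness, there are finitely many tubes for which $\cL1\geq c_0>0$ on $K$. We call them \emph{auxiliary tubes}. For them, \eqref{eq:expansion} with $Z=\{\cL^*\one_E>0\}$ yields
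\begin{equation}\label{eq:small}
\fm\{\cL^*\one_E>0\}\gtrsim\mu(E)^{1-1/p},\qquad E\subset K.
\end{equation}

\subsection{Proof of Proposition \ref{prop:weights}}
\underline{Step 1:} We choose the tubes. Fix $1<\tau_2<\tau_1<\tau<\tau'<\fh(T)$. Take auxiliary tubes, and multiply their functions $q_i$ by a small constant so that $1+\sum\sup q_i<\tau_2$. Then add main tubes satisfying \eqref{eq:maintubes}. From now on $\cL$ and $\fm$ refer to the whole family. We still have $\cL1\geq c_0$ on $K$, for some $c_0>0$.

If $\eta$ is small enough, then
\begin{equation}\label{eq:hall}
\fm\{\cL^*\one_E>0\}\geq\tau'\mu(E)\quad\text{for every Borel set }E\subset K.
\end{equation}
Indeed, by \eqref{eq:small} the auxiliary tubes alone give \eqref{eq:hall} when $\mu(E)\leq\mu_0$, for some $\mu_0>0$ independent of $\eta$. On a main tube, $\cL^*\one_E$ is positive exactly at the chords that visit $\Omega_E$. Thus, for $\mu(E)>\mu_0$, the left-hand side is at least $\int n_{\Omega_E}d\mu-\eta\geq\fh(T)\mu(E)-\eta$.

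\underline{Step 2:} We solve a scaling problem. Starting from $f_0=0$, define
\[
g_n=\frac1{1+\cL^*f_n},\qquad f_{n+1}=\frac{\tau}{\cL g_n}\ \text{ on }K,\qquad f_{n+1}=0\ \text{ outside }K.
\]
By induction, $(f_n)$ is nondecreasing and $(g_n)$ is nonincreasing. Their pointwise limits satisfy $g=1/(1+\cL^*f)$ and $f=\tau/\cL g$ on $K$, where $f$ might be infinite. For every Borel set $Z$,
\begin{equation}\label{eq:balance}
\int_Z(1-g_n)\,d\fm=\int_Kf_n\,\cL(\one_Zg_n)\,d\mu,\qquad f_n\,\cL(\one_Zg_n)\leq\tau.
\end{equation}
Take $E=\{f=\infty\}$ and $Z=\{g=0\}$. Outside $E$, the integrand on the right tends to $0$, so $\fm(Z)\leq\tau\mu(E)$. On the other hand $Z\supset\{\cL^*\one_E>0\}$, so $\fm(Z)\geq\tau'\mu(E)$ by \eqref{eq:hall}. Hence $\mu(E)=0$.

\underline{Step 3:} We show that $f$ is bounded. For large $r$, let $E_r=\{f>r\}$ and $Z_r=\{g<2\tau/(c_0r)\}$. On $E_r$ we have $\cL g<\tau/r$, so Markov's inequality gives $\cL\one_{Z_r}\geq c_0/2$ there. By \eqref{eq:expansion},
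\[
\mu(E_r)^{1-1/p}\lesssim\fm(Z_r).
\]
Next apply \eqref{eq:balance} to $Z_{\Lambda r}$, with $\Lambda>1$, and split $K$ into $E_r$ and its complement. In the limit $n\to\infty$,
\[
\frac12\fm(Z_{\Lambda r})\leq\tau\mu(E_r)+\frac{2\tau}{c_0\Lambda}\,\sup(\cL^*\one_K)\ \fm(Z_{\Lambda r}).
\]
For a fixed large $\Lambda$ the last term is absorbed. We get $\mu(E_{\Lambda r})\lesssim\mu(E_r)^{p/(p-1)}$. By Step 2, $\mu(E_r)\to0$, so $\mu(E_r)$ decays faster than any power of $r$. In particular $f\in L^p$.

By Lemma \ref{lem:double}, $\cL(1/g)=\cL1+\cL\cL^*f$ is bounded on $K$. The inequality $c_0^2\leq(\cL1)^2\leq\cL g\cdot\cL(1/g)$ then shows that $f$ is bounded on all of $K$.

\underline{Step 4:} We regularize. For a continuous $\tilde f\geq0$ supported in $K'$, the function $\tilde g=1/(1+\cL^*\tilde f)$ is continuous, and
\[
\sup_K|\cL\tilde g-\cL g|\leq\sup_K\cL\cL^*|\tilde f-f|\lesssim\|\tilde f-f\|_{L^p}.
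\]
Thus $\cL g$ is a uniform limit of continuous functions on $K$, and $f|_K$ is continuous. Now let $\tilde f$ be a continuous extension of $f|_K$, with the same bound, supported in a sufficiently small neighborhood of $K$. Then $\tilde f\,\cL\tilde g>\tau_1$ on $K$, and $\tilde g\,\cL^*\tilde f\leq1$ everywhere.

With $a=\tilde f^{1/2}$ and $b_i=(q_i\tilde g_i)^{1/2}$, we obtain \eqref{eq:W1}. The matrix in \eqref{eq:W2} is positive semidefinite, and its $i$-th diagonal entry is at most $q_i$. Its block for the main tubes is diagonal. Its norm is therefore at most $1$ plus the trace of the auxiliary block, which is less than $\tau_2$.

Both inequalities are strict. We may thus replace the $b_i$ by smooth uniform approximations without enlarging their supports. Once $\kappa$ is fixed, we may also replace $a$ by a smooth positive uniform approximation. \qed

\section{Observability with a finite order of defect}\label{sec:obs}
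We prove Theorem \ref{theo:main}. If $K=\emptyset$, the argument below applies with no tube and $a=1$.
\subsection{One spectral window}
\begin{Proposition}\label{prop:window}
Under the scattering control condition, there is a compact interval $I\subset(0,T)$ such that almost surely, for all large $\lambda$,
\[
\|v\|\lesssim\lambda^\nu\,\|e^{\mp it\sqrt P}v\|_{L^2(I\times\omega)}
\]
for all $v$ in the spectral subspace of $P$ where $|\sqrt P-\lambda|\leq\lambda^{1/10}$.
\end{Proposition}
\begin{proof}
Take the tubes of Proposition \ref{prop:weights}. Choose $\kappa$ so small that Lemma \ref{lem:prop}(2) applies with $J=\supp\beta_i'$, $F=\supp b_i$, $O=\omega$ and some $n>\nu+1$. Then take $a$ from Proposition \ref{prop:weights}.

\underline{Step 1:} Choose a real $y\in C^\infty(S^*M)$ vanishing near $K$, such that the sum of $a^2y^2$ and the left-hand side of \eqref{eq:W1} exceeds $\tau_1$ everywhere. On $\Range\Pi_3$, define
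\[
G=\sigma^{-1}\big(\Pi_4\Op(b_i)\cV_{\beta_i}\Op(a)\big)_i,\qquad Y=\Pi_4\Op(y)\Op(a).
\]
In $G^*G$ and $Y^*Y$, the middle factor $\Pi_4$ can be dropped by \eqref{eq:window}. In $GG^*$, the middle factor $\Pi_3$ is at most the identity. Proposition \ref{prop:cov}, the inequalities \eqref{eq:W1} and \eqref{eq:W2}, and G\aa rding's inequality give, for large $\lambda$,
\[
\E G^*G+Y^*Y\geq\tau_1,\qquad\E GG^*\leq\tau_2,\qquad\mathsf s(G)\lesssim1.
\]
The matrices $\sum z_jG_j$ in the definition of $\mathsf v(G)$ are obtained by replacing $V^\sharp$ with a function $q$ having frequencies at least $\kappa\lambda$ and $\|q\|\lesssim h^s$. By \eqref{eq:window} and Lemma \ref{lem:HS},
\[
\mathsf v(G)^2\lesssim\sigma^{-2}h^{2s}\lambda^{d-1-3/10}\lesssim h^{3/10}.
\]
So Lemma \ref{lem:RMT} applies.

\underline{Step 2:} Let $v$ be a unit vector as in the statement, and let $\varphi(t)=e^{-it\sqrt P}v$. The other sign follows by complex conjugation. The spectrum of $P$ on the subspace under consideration lies in an interval at distance at least $\lambda$ from the spectrum of $D^2$ on $\ker\Pi_2$. By the Davis--Kahan theorem \cite{DK}, $v_0:=\Pi_2v=v+O(h)$. Lemma \ref{lem:prop}(1) then gives
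\[
\varphi(t)=e^{-itD}v_0+O(h).
\]
The vector $v_1=\Pi_3\Op(1/a)v_0$ satisfies $\Op(a)v_1=v_0+O(h)$. We apply Lemma \ref{lem:RMT} to $v_1$ and use \eqref{eq:sup} for the errors. This gives
\begin{equation}\label{eq:lower}
1\lesssim\sigma^{-1}\sum_i\|\Op(b_i)\cV_{\beta_i}v_0\|+\|\Op(y)v_0\|+o(1).
\end{equation}
Choose $I$ containing all the $\supp\beta_i$, and such that every ray of $\supp y$ meets $\omega$ in the interior of $I$. By Egorov's theorem and G\aa rding's inequality,
\[
\|\Op(y)v_0\|\lesssim\|\varphi\|_{L^2(I\times\omega)}+o(1).
\]

\underline{Step 3:} For a unit vector $f$, set $w(t)=\cW_{V^\flat}(t)\Op(b_i)f$. Then $w(t)=e^{-itD}\Op(b_i)f+O(h)$, so by \eqref{eq:sup},
\[
(\Op(b_i)\cV_{\beta_i}v_0,f)=\int_0^T\beta_i\,(V^\sharp\varphi,w)\,dt+o(\sigma).
\]
We have exactly $(\partial_t^2+P_{V^\flat})w=0$ and $(\partial_t^2+P_{V^\flat})\varphi=-V^\sharp\varphi$. Integration by parts yields
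\[
\int_0^T\beta_i\,(V^\sharp\varphi,w)\,dt=-\int_0^T(\varphi,2\beta_i'w_t+\beta_i''w)\,dt.
\]
The functions $w$ and $hw_t$ are $O(1)$. For $t\in\supp\beta_i'$, they are $O(h^n)$ outside $\omega$, by Lemma \ref{lem:prop}(2). All these bounds are uniform in $f$, so
\[
\|\Op(b_i)\cV_{\beta_i}v_0\|\lesssim h^{-1}\|\varphi\|_{L^2(I\times\omega)}+o(\sigma).
\]
We insert this in \eqref{eq:lower} and recall that $(h\sigma)^{-1}$ is a multiple of $\lambda^\nu$.
\end{proof}

\subsection{Proof of Theorem \ref{theo:main}}
Fix a realization of $V$ for which Proposition \ref{prop:window} holds. Let $\mathcal D^r$ be the Sobolev scale of $P$, so that $\mathcal D^0=L^2$ and $\mathcal D^{\pm1}=H^{\pm1}$. For a solution of $\varphi_{tt}+P\varphi=0$, let $\|\varphi\|_{(r)}$ be the norm of its Cauchy data in $\mathcal D^r\times\mathcal D^{r-1}$. We prove that for every $r\geq-\nu$,
\begin{equation}\label{eq:scale}
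\|\varphi\|_{(r)}\lesssim\|\varphi\|_{H^{r+\nu}(0,T;U)}.
\end{equation}
The case $r=0$ is \eqref{eq:obs} with order $\nu$.

\underline{Step 1:} Assume that $\|\varphi\|_{(-n)}<\infty$ for some $n>\nu$. Apart from the finitely many modes on which $P<1$, we have $\varphi=e^{-it\sqrt P}v_++e^{it\sqrt P}v_-$. Take a real nonzero $\chi\in C_c^\infty((-1,1))$ and put $\chi_\lambda(\tau)=\lambda^{-1/20}\chi(\lambda^{-1/10}(\tau-\lambda))$. For every real $m$, the sum $\sum_\lambda\lambda^{2m}\chi_\lambda(\tau)^2$ is comparable to $\tau^{2m}$ for large $\tau$.

Let $\vartheta\in C_c^\infty(0,T)$ equal $1$ near $I$. For $t\in I$ we have, in $L^2(M)$,
\[
\chi_\lambda(\pm i\partial_t)(\vartheta\varphi)(t)=e^{\mp it\sqrt P}\chi_\lambda(\sqrt P)v_\pm+O(h^\infty)\|\varphi\|_{(-n)}.
\]
Indeed, away from the origin all the Schwartz seminorms of the convolution kernel of $\chi_\lambda(\pm i\partial_t)$ are $O(h^\infty)$. On a mode $e^{-i\tau t}$, the factor $1-\vartheta$ thus produces an error $O(h^m(1+|\tau|)^{-m})$ for every $m$. These errors are summed by orthogonality. The modes with $P<1$ contribute $O(h^\infty)$.

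We apply Proposition \ref{prop:window} to $\chi_\lambda(\sqrt P)v_\pm$, square, multiply by $\lambda^{2r}$, and sum over large $\lambda$. Plancherel's formula gives
\begin{equation}\label{eq:compact}
\|\varphi\|_{(r)}\lesssim\|\varphi\|_{H^{r+\nu}(0,T;U)}+\|\varphi\|_{(-n)}.
\end{equation}

\underline{Step 2:} We remove the last term as in \cite{BLR}. Let $\mathcal I$ be the space of solutions with $\|\varphi\|_{(-n)}<\infty$ that vanish on $(0,T)\times\omega$. By \eqref{eq:compact}, all the norms $\|\cdot\|_{(r)}$ with $r\geq-n$ are equivalent on $\mathcal I$. So $\mathcal I$ is finite-dimensional and invariant under $\partial_t$.

If $\mathcal I\neq\{0\}$, it contains a function $e^{zt}\phi(x)$, where $\phi$ is an eigenfunction of $P$ vanishing on $\omega$. This contradicts unique continuation for bounded potentials \cite{Aronszajn}. Hence $\mathcal I=\{0\}$.

If \eqref{eq:scale} failed, there would be solutions with $\|\varphi_j\|_{(r)}=1$ whose observations tend to $0$. A subsequence would converge for $\|\cdot\|_{(-n)}$ to an element of $\mathcal I$, which is nonzero by \eqref{eq:compact}. This contradiction ends the proof. \qed

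\begin{Remark}
By duality, the case $r=-\nu$ of \eqref{eq:scale} shows that under the same hypotheses every state in $\mathcal D^{\nu+1}\times\mathcal D^\nu$ can be steered to rest by a control in $L^2(0,T;U)$.
\end{Remark}

\section{Sharpness of the order and of the threshold}\label{sec:sharp}
We prove Theorem \ref{theo:sharp}. Put
\[
m_\lambda(T)=\lambda^{2\nu}\inf\|e^{-it\sqrt P}v\|^2_{L^2((0,T)\times\omega)},
\]
where the infimum is over unit vectors in the spectral subspace $\lambda/8\leq\sqrt P\leq8\lambda$.

For such a solution $\varphi$ and $\vartheta\in C_c^\infty(0,T)$, the time frequencies of $\vartheta\varphi$ beyond $16\lambda$ contribute $O(h^\infty)$ to every Sobolev norm. Hence
\[
\|\vartheta\varphi\|_{H^r(\mathbb R;U)}\lesssim\lambda^r\|\varphi\|_{L^2((0,T)\times\omega)}+O(h^\infty).
\]
By \eqref{eq:obs} and translation in time, controllability with order $r$ at some time $T'<T$ therefore implies
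\begin{equation}\label{eq:m}
m_\lambda(T)\gtrsim\lambda^{2(\nu-r)}\quad\text{for large }\lambda.
\end{equation}

\subsection{The order}
A geodesic of length $T$ that avoids $\overline\omega$ still does so up to some time $T_1>T$. In this subsection we use the preceding results on $[0,T_1]$. Take $a\in C^\infty(S^*M;[0,1])$, equal to $1$ near this ray and supported in rays that avoid $\overline\omega$ on $[0,T_1]$. By \eqref{eq:szego}, there are deterministic unit vectors $v\in\Range\Pi_1$ with $\|\Op(a)v\|\geq1/2$.

Choose $\kappa$ as in Lemma \ref{lem:prop}(2), with $O=M\setminus\overline\omega$ and $n>\nu$. By Lemma \ref{lem:prop}(3), the solution $\cW_V(t)\Op(a)v$ gives, almost surely,
\[
m_\lambda(T_1)\leq C\sigma^{-2}\int_0^{T_1}\|\psi_3(hD)\cV_{\one_{[0,t]}}\Op(a)v\|^2dt+o(1),
\]
with a deterministic $C$. The first term has bounded expectation by \eqref{eq:apriori}. By Fatou's lemma, $\liminf m_\lambda(T_1)<\infty$ almost surely. In view of \eqref{eq:m}, this excludes every $r<\nu$ at time $T$. \qed

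\subsection{The threshold}
Assume that $\fh(T)<1$. By \eqref{eq:m}, it suffices to show that $\liminf m_\lambda(T)=0$ almost surely.

By inner regularity, there are a Borel set $\Omega$ and a compact set $E\subset K(\Omega)$ of regular rays such that
\[
\delta:=\mu(E)-\int n_\Omega\,d\mu>0.
\]
Regular trapped rays avoid $\overline\omega$. Fix a compact neighborhood $E_0$ of $E$ whose rays avoid $\overline\omega$ on $[0,T]$. Fix $\kappa$ as in Lemma \ref{lem:prop}(2), with $F=E_0$, $O=M\setminus\overline\omega$ and $n>\nu$. The kernel $k$ is now a fixed bounded function. Let $\eta>0$ be small.

\underline{Step 1:} We decompose the time intervals into chords. Take disjoint balls $O_l$ of regular rays that meet $\omega$, with functions $\beta_i$ attached to their chords as in Section \ref{sec:tubes}. If the balls are small, we can choose a time $t_l'$ lying in the first passage in $\omega$ of every ray of $O_l$. We can also choose a time $t_i$ lying in chord number $i$ of every ray of the corresponding ball. For functions $\chi$ on $M$ and $b_l',b_i$ on $S^*M$, set
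\[
R(t,t',\rho)=\chi(\gamma_\rho(t))\Big(\one_{[0,t]}(t')-\sum_lb_l'(\rho)\one_{[0,t_l']}(t')-\sum_{i:\,t_i<t}b_i(\rho)\beta_i(t')\Big).
\]

First take $\chi=\one_\omega$ and $b_l'=\one_{O_l}$. Let $b_i$ be the indicator of the rays of the corresponding ball whose chord number $i$ visits $\Omega$. Then
\[
R(t,t',\rho)\,L_{t'}\one_E(\rho)=0\quad\text{for almost all }(t,t',\rho)\text{ with }\rho\in\textstyle\bigcup O_l.
\]
Indeed, the second factor vanishes unless $(t',\gamma_\rho(t'))\in\Omega_E$. Up to a null set, $t'$ then lies before the first passage in $\omega$, or after the last one, or in a chord that visits $\Omega$. In each case the bracket vanishes when $\gamma_\rho(t)\in\omega$.

We have $|R|\leq1$, and the balls can cover all the rays meeting $\omega$ up to an arbitrarily small measure. By approximation in measure, we obtain smooth functions $\chi,b_l',b_i,a$ with values in $[0,1]$ such that $\chi=1$ on $\omega$, $a=1$ on $E$, $\supp a\subset E_0$, and
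\begin{equation}\label{eq:residual}
\iiint R^2\,L_{t'}(a^2)\,dt\,dt'\,d\mu\leq\eta,\qquad\sum_i\mu(\supp b_i)\leq\int n_\Omega\,d\mu+\eta.
\end{equation}

\underline{Step 2:} We correct the initial data so as to cancel the first passage in $\omega$. For $v\in\Range\Pi_1$, put $v_a=\Op(a)v$ and
\[
\varphi(t)=\cW_V(t)\Big(v_a+\frac{ih}2\sum_l\Op(b_l')\cV_{\one_{[0,t_l']}}v_a\Big).
\]
Then $\varphi(0)=v_a+o(1)\|v\|$. By Lemma \ref{lem:prop} and \eqref{eq:sup},
\begin{equation}\label{eq:phi}
\|\varphi(t)\|_{L^2(\omega)}\leq\frac h2\|Z(t)v\|+\frac h2\sum_i\|\Op(b_i)\cV_{\beta_i}v_a\|+o(h^\nu)\|v\|,
\end{equation}
where
\[
Z(t)=\chi e^{-itD}\Big(\psi_3(hD)\cV_{\one_{[0,t]}}-\sum_l\Op(b_l')\cV_{\one_{[0,t_l']}}-\sum_{i:\,t_i<t}\Op(b_i)\cV_{\beta_i}\Big)\Op(a)\Pi_1.
\]
Expand $\E Z(t)^*Z(t)$, apply \eqref{eq:cov} to each term, and take the trace with \eqref{eq:szego}. The bound \eqref{eq:apriori} allows dominated convergence in $t$. By the symmetry of $L_{t'}$ and \eqref{eq:residual}, we get
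\begin{equation}\label{eq:ZHS}
\limsup_{\lambda\to\infty}\ \E\left[\frac1{\sigma^2N_\lambda}\int_0^T\|Z(t)\|_{\HS}^2\,dt\right]\leq\eta.
\end{equation}

\underline{Step 3:} We cancel the sum in \eqref{eq:phi} by counting dimensions. Choose $\tilde b_i$ equal to $1$ near $\supp b_i$, with $\sum\mu(\supp\tilde b_i)\leq\int n_\Omega\,d\mu+2\eta$. Let $F_i$ be the spectral subspace of $T_i=\Pi_{1+\eta}\Op(\tilde b_i)\Pi_{1+\eta}$ for $[1/2,\infty)$. By \eqref{eq:window}, the vector $w_i=\Op(b_i)\cV_{\beta_i}v_a$ satisfies $T_iw_i=w_i+O(h^\infty)\|v\|$. So the linear condition $w_i\perp F_i$ forces $w_i=O(h^\infty)\|v\|$. By \eqref{eq:szego},
\[
\sum_i\dim F_i\leq(1+\eta)N_\lambda\Big(\int n_\Omega\,d\mu+2\eta+o(1)\Big).
\]
Again by \eqref{eq:szego}, we have $\|v_a\|\geq\|v\|/2$ on a subspace of $\Range\Pi_1$ of dimension at least $N_\lambda(\mu(E)-o(1))$.

For small $\eta$ and large $\lambda$, all these conditions hold together on a subspace of dimension at least $\delta N_\lambda/2$. This subspace contains a unit vector $v$ with
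\[
\int_0^T\|Z(t)v\|^2dt\leq\frac2{\delta N_\lambda}\int_0^T\|Z(t)\|_{\HS}^2\,dt.
\]
By \eqref{eq:phi}, \eqref{eq:ZHS} and Fatou's lemma, $\E[\liminf m_\lambda(T)]\leq C\eta/\delta$, where $C$ depends only on $\varepsilon$ and $d$. Since $\eta$ is arbitrary, the proof is complete. \qed

\section{Application to the control time}\label{sec:appl}
\subsection{Proof of Theorem \ref{theo:any}}
\underline{Step 1:} We check that the additional assumption is automatic when $d=2$. Let $\gamma$ be a complete geodesic. If it meets $\omega$, there is nothing to prove. Otherwise, join a point of $\omega$ to a point of $\gamma$ by a geodesic. This geodesic is different from $\gamma$, so it crosses $\gamma$ transversally. Since $d=2$, all the nearby rays also start in $\omega$ and cross $\gamma$. By the Poincar\'e recurrence theorem, one of them later returns to $\omega$.

\underline{Step 2:} For every $\rho\in S^*M$, the geodesic $\gamma_\rho$ meets an arc with ends in $\omega$. Nearby rays meet nearby arcs at the same time. By compactness, the meeting times can be taken in $[-T_0,T_0]$, the lengths of the arcs at most $T_0$, and their ends in a fixed compact subset of $\omega$. We may therefore shrink $\omega$ and assume that its boundary is smooth.

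Let $T_1=5T_0$, and let $\rho$ be trapped on $[0,T_1]$. Apply the above to $\Phi^{T_1/2}(\rho)$, and parametrize the arc so that it reaches the meeting point at the same time as $\gamma_\rho$. Its time interval then lies in $(0,T_1)$. So condition (i) holds at time $T_1$, and hence at all later times.

\underline{Step 3:} We show that $\fh(T_1)>0$. Take auxiliary tubes on $[0,T_1]$, and let $E=K(\Omega)$. If $\rho\in\supp q_i$ is regular and $(\cL^*\one_E)_i(\rho)>0$, then some chord of $\rho$ visits $\Omega_E$. Since $\Omega_E\setminus\Omega$ is null, \eqref{eq:small} gives
\[
\int n_\Omega\,d\mu\gtrsim\fm\{\cL^*\one_E>0\}\gtrsim\mu(E)^{1-1/p}\gtrsim\mu(E).
\]

The function $\fh$ is superadditive. Indeed, cut $\Omega\subset[0,T+T']\times M$ at time $T$. A ray of $K(\Omega)$ is trapped and confined in each of the two parts, and the chords of the two subintervals are distinct chords of the whole interval. Since $\mu$ is invariant, $\fh(T+T')\geq\fh(T)+\fh(T')$.

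Thus $\fh(NT_1)\geq N\fh(T_1)>1$ for $N$ large, and Theorem \ref{theo:main} applies. \qed

\subsection{Proof of Theorem \ref{theo:time}}
If $T<T_\omega$, then $\int n\,d\mu<\mu(K)$ by \eqref{eq:santalo}. Taking $\Omega=[0,T]\times M$ gives $\fh(T)<1$. The first assertion follows from Theorem \ref{theo:sharp}, applied to a sequence of times increasing to $T_\omega$.

For the second assertion, controllability persists when the time increases. It is therefore enough to check the scattering control condition for a given $T>T_\omega$.

\underline{Step 1:} Parametrize the chords transverse to $\partial\omega$ by their entrance time and entrance covector. They form a manifold $\mathcal C$. Counting chords against $\mu$ gives the flux measure on $\mathcal C$, of total mass $\int n\,d\mu$. This mass exceeds $\mu(K)$ by \eqref{eq:santalo}; in particular $\mathcal C\neq\emptyset$. The translations of $\mathbb T^{d-1}$ act on $K$ and on $\mathcal C$, and preserve both measures.

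Along a geodesic of $M\setminus\omega$, the covector $\xi'$ is constant and $\dot y^2=1-|\xi'|^2/R(y)^2$. Since $R$ is minimal at both ends, every chord of $\mathcal C$ runs from one end of $[0,\ell]$ to the other. By the intermediate value theorem, it has at some time the same coordinate $y$ as any given trapped ray. A translate of the chord then meets this ray at that time. This is condition (i).

\underline{Step 2:} Let $\Omega$ be such that $\delta:=\mu(K(\Omega))/\mu(K)>0$; if there is no such set, then $\fh(T)=\infty$. We use the Haar probability measure on $\mathbb T^{d-1}$. Let $K_0$ be the set of $\rho\in K$ for which a proportion at least $\delta$ of the translates lies in $K(\Omega)$. The mean of this proportion over $K$ is $\delta$, so $\mu(K_0)>0$. Set
\[
\Omega'=\big\{(t,y):\ \{x':(t,y,x')\in\Omega\}\text{ has measure at least }\delta\big\}.
\]
By Fubini's theorem, for $\rho\in K_0$ the path $(t,y_\rho(t))$ lies in $\Omega'$ for almost every $t$.

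We claim that for almost every $c\in\mathcal C$, the path $(t,y_c(t))$ spends positive time in $\Omega'$. Otherwise, let $c$ be a Lebesgue density point of the exceptional set, and let $\rho$ be a regular density point of $K_0$. The maps $(t,\rho)\mapsto(t,y_\rho(t))$ and $(t,c)\mapsto(t,y_c(t))$ are submersions. Hence $\Omega'$ has density $1$ at every interior point of the path of $\rho$, and density $0$ at every interior point of the path of $c$. Since $0<y_\rho<\ell$, these two paths meet at a point interior to both, by Step 1. This is a contradiction.

If the path of $c$ spends positive time in $\Omega'$, then Fubini's theorem shows that a proportion at least $\delta$ of its translates visits $\Omega$. Averaging over $\mathcal C$, we get $\int n_\Omega\,d\mu\geq\delta\int n\,d\mu$. Therefore
\[
\fh(T)\geq\frac1{\mu(K)}\int n\,d\mu>1,
\]
which is condition (ii). \qed

\begin{thebibliography}{99}
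\bibitem{Aronszajn} N. Aronszajn, A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order, \emph{J. Math. Pures Appl.} 36 (1957).
\bibitem{BBvH} A. S. Bandeira, M. T. Boedihardjo, R. van Handel, Matrix concentration inequalities and free probability, \emph{Invent. Math.} 234 (2023); arXiv:2108.06312.
\bibitem{BLR} C. Bardos, G. Lebeau, J. Rauch, Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary, \emph{SIAM J. Control Optim.} 30 (1992).
\bibitem{BPZ} P. Blomgren, G. Papanicolaou, H. Zhao, Super-resolution in time-reversal acoustics, \emph{J. Acoust. Soc. Am.} 111 (2002).
\bibitem{BDL} N. Burq, B. Dehman, J. Le Rousseau, Measure propagation along a $C^0$-vector field and wave controllability on a rough compact manifold, arXiv:2306.01023.
\bibitem{CH} Y. Canzani, B. Hanin, Scaling limit for the kernel of the spectral projector and remainder estimates in the pointwise Weyl law, \emph{Anal. PDE} 8 (2015).
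\bibitem{CZ} C. Castro, E. Zuazua, Concentration and lack of observability of waves in highly heterogeneous media, \emph{Arch. Ration. Mech. Anal.} 164 (2002).
\bibitem{DZ} R. D\'ager, E. Zuazua, \emph{Wave Propagation, Observation and Control in 1-d Flexible Multi-Structures}, Springer, 2006.
\bibitem{DK} C. Davis, W. M. Kahan, The rotation of eigenvectors by a perturbation. III, \emph{SIAM J. Numer. Anal.} 7 (1970).
\bibitem{Davron} L. Davron, On the control of LTI systems with rough control laws, arXiv:2409.11766.
\bibitem{DEZ} B. Dehman, S. Ervedoza, E. Zuazua, Regional and partial observability and control of waves, \emph{C. R. Math.} 363 (2025).
\bibitem{FZ} F. Fanelli, E. Zuazua, Weak observability estimates for 1-D wave equations with rough coefficients, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 32 (2015).
\bibitem{Fortet} R. Fortet, R\'esolution d'un syst\`eme d'\'equations de M. Schr\"odinger, \emph{J. Math. Pures Appl.} 19 (1940).
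\bibitem{GW} O. Gannot, J. Wunsch, Semiclassical diffraction by conormal potential singularities, \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 56 (2023).
\bibitem{LL} C. Laurent, M. L\'eautaud, Quantitative unique continuation for operators with partially analytic coefficients. Application to approximate control for waves, \emph{J. Eur. Math. Soc.} 21 (2019).
\bibitem{Lebeau} G. Lebeau, Contr\^ole analytique I: estimations a priori, \emph{Duke Math. J.} 68 (1992).
\bibitem{Ralston} J. Ralston, Gaussian beams and the propagation of singularities, in \emph{Studies in Partial Differential Equations}, MAA Stud. Math. 23, 1982.
\bibitem{RT} J. Rauch, M. Taylor, Exponential decay of solutions to hyperbolic equations in bounded domains, \emph{Indiana Univ. Math. J.} 24 (1974).
\bibitem{RPK} L. Ryzhik, G. Papanicolaou, J. B. Keller, Transport equations for elastic and other waves in random media, \emph{Wave Motion} 24 (1996).
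\bibitem{Sinkhorn} R. Sinkhorn, A relationship between arbitrary positive matrices and doubly stochastic matrices, \emph{Ann. Math. Statist.} 35 (1964).
\bibitem{Sogge} C. D. Sogge, \emph{Fourier Integrals in Classical Analysis}, 2nd ed., Cambridge University Press, 2017.
\bibitem{SZ} C. D. Sogge, S. Zelditch, Riemannian manifolds with maximal eigenfunction growth, \emph{Duke Math. J.} 114 (2002).
\bibitem{ZZ} X. Zhang, E. Zuazua, Polynomial decay and control of a 1-d hyperbolic-parabolic coupled system, \emph{J. Differential Equations} 204 (2004).
\bibitem{Zworski} M. Zworski, \emph{Semiclassical Analysis}, American Mathematical Society, 2012.
\end{thebibliography}

\end{document}
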